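# Minimax Rates for Mean Estimation with Missing Responses under Two-Level Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We find the minimax rate for estimating a mean from clustered data with responses missing at random. There are $G$ independent clusters of $m$ units, $n=Gm$, and units are conditionally i.i.d. given a cluster-level variable. That variable is either a measured vector of dimension $D$, or unmeasured and unrestricted ($D=\infty$). Each unit has $d$ covariates. The inverse propensity score, the outcome regression and the covariate density of respondents have Hölder exponents $\alpha,\beta,\gamma$, with $\gamma\ge\max(\alpha,\beta)$ and $\gamma\ne\alpha+\beta$. Suppose that $m$ exceeds a constant when $D<\infty$, or a fixed positive power of $G$ when $D=\infty$. Then, under boundedness conditions, the minimax root mean squared error has exact order

$$
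G^{-1/2}+\max_{q\ge1}\min\Big\{(nm^q)^{-\frac{s_q}{2s_q+d}},\ (n^{q+1})^{-\frac{s_q}{2s_q+d+D}}\Big\},\qquad s_q=\gamma+\frac{\alpha+\beta-\gamma}{q}.
$$

The $q$th term comes from $(q+1)$-tuples of nearby units. For independent data of this smoothness only pairs matter. Here every tuple size determines the rate in some regime, and a clustered sample can give a polynomially faster rate than an independent one. We deduce the sharp cluster size for root-$G$ estimation. We also show that when the cluster-level variable is unmeasured, a polynomial rate is possible exactly when $m\gtrsim\log G$.

## 1 Introduction

When responses are missing at random, the standard estimator of their mean combines an outcome regression with inverse propensity weights (Robins et al., 1994). For independent data, the best possible accuracy is known. Suppose the two nuisance functions have Hölder exponents $\alpha$ and $\beta$ in $d$ covariates, and the covariate density of respondents is smooth enough. Then the minimax rate is $n^{-1/2}+n^{-2(\alpha+\beta)/(2\alpha+2\beta+d)}$ (Robins et al., 2009, 2017). The second term is set by the number of pairs of observations with nearby covariates.

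Many data sets are sampled in two levels: students within schools, patients within hospitals, or queries within the users of a language model. Features of the cluster may then affect both the response and its missingness. For example, a demanding user may rate more often and also more harshly. These features can be high-dimensional or entirely unmeasured.

Extending Park and Kang (2021), Zeng et al. (2025) proved asymptotic normality of the doubly robust estimator with growing clusters and applied it to language model evaluation. Their results require nuisance functions that are shared by all clusters and estimated at a sufficient rate. They note that cluster-specific models would need large clusters, and they leave flexible nuisance estimation under clustering for future work. This raises two questions. How accurately can the mean be estimated from clustered data when no nuisance rates are assumed? And how large must clusters be before each can have its own nonparametric nuisance functions?

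We answer both questions for equal-sized clusters whose units are conditionally i.i.d. given the cluster-level variable.

- **The minimax rate.** Theorem 1 gives the rate in the abstract up to constants, under the smoothness and size restrictions stated there. It covers measured and unmeasured cluster-level variables with one construction.
- **New regimes.** Even when all functions are equally smooth, tuples of every size determine the rate for some relation between $G$ and $m$. Clustering can also improve the rate. In one example with bounded clusters the rate is $n^{-3/10}$, whereas independent sampling allows only $n^{-2/9}$.
- **The cluster size needed for inference.** Under the same conditions, Corollary 1 gives the exact threshold for root-$G$ estimation. Once $D\ge2(\alpha+\beta)$, the threshold is the same as if the cluster-level covariates had never been measured.
- **Short clusters.** For unmeasured cluster-level variables and any smoothness exponents, Theorem 2 shows that cluster sizes of order $\log G$ are necessary and sufficient for a polynomial rate. It also gives the exact exponent when $\log G\ll m\le G^{o(1)}$.

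Section 2 defines the model. Section 3 presents the estimator and the main theorem, Section 4 treats short clusters, and Section 5 discusses limitations. Related work, examples and all proofs are in the Appendix.

## 2 Setup and Notation

Cluster $g\in[G]$ has a cluster-level variable $X_g$ and $m$ units, and $n=Gm$. Unit $i$ has covariates $W_{gi}\in[0,1]^d$ with $d\ge1$, a response $Y_{gi}\in[0,1]$ and a response indicator $R_{gi}$. We observe $(W_{gi},R_{gi},R_{gi}Y_{gi})$.

**Assumption 1 (Two-level sampling, missing at random).** Clusters are i.i.d. Given $X_g$, the triples $(W_{gi},R_{gi},Y_{gi})$, $i\in[m]$, are i.i.d., and $R_{gi}\perp Y_{gi}\mid X_g,W_{gi}$.

Let $f(x,w)$ be the conditional density of $W$ given $X=x$, and put

$$
\pi(x,w)=\mathbb P(R=1\mid x,w),\qquad \mu(x,w)=\mathbb E(Y\mid x,w),\qquad p=f\pi .
$$

Thus $p$ is the unnormalized covariate density of respondents. The Hölder ball $H^s(L)$ consists of functions whose partial derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $L$, and whose derivatives of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $L$. We use the parametrization of Robins et al. (2017).

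**Assumption 2 (Smoothness).** For fixed $\alpha,\beta,\gamma>0$ and $L\ge3$,

$$
1/\pi\in H^\alpha(L),\qquad \mu\in H^\beta(L),\qquad p\in H^\gamma(L),\qquad p\ge1/L,
$$

in one of the following senses.

- *Measured case, $1\le D<\infty$.* The vector $X_g\in[0,1]^D$ is observed and has an unknown density with values in $[1/L,L]$. The Hölder conditions hold jointly in $(x,w)$.
- *Unmeasured case, $D=\infty$.* The variable $X_g$ is unobserved and arbitrary. The Hölder conditions hold in $w$ for every $x$.

In the unmeasured case, each cluster has its own covariate density, propensity score and outcome regression.

We consider the population mean and the mean of the sampled clusters:

$$
\theta=\mathbb E(Y)=\mathbb E\,\vartheta(X),\qquad \bar\theta=\frac1G\sum_{g=1}^G\vartheta(X_g),\qquad \vartheta(x)=\int\mu(x,w)f(x,w)\,dw .
$$

Write $\|Z\|_2=(\mathbb EZ^2)^{1/2}$. Let $\mathfrak R(\theta)=\inf_{\hat\theta}\sup\|\hat\theta-\theta\|_2$, with the supremum over all laws satisfying Assumptions 1–2, and define $\mathfrak R(\bar\theta)$ likewise. Appendix C.5 shows that, for all $G$ and $m$,

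$$
\mathfrak R(\theta)\asymp G^{-1/2}+\mathfrak R(\bar\theta).\tag{1}
$$

Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, never depend on $G$, $m$ or the law of the data.

## 3 Clustered Missing Data under Two-Level Sampling

For $q\ge1$, let $s_q=\gamma+(\alpha+\beta-\gamma)/q$ and define

$$
r_q^{\rm w}=(nm^q)^{-\frac{s_q}{2s_q+d}},\qquad r_q^{\rm p}=(n^{q+1})^{-\frac{s_q}{2s_q+d+D}},\qquad r_q=\min(r_q^{\rm w},r_q^{\rm p}),
$$

with $r_q^{\rm p}=1$ when $D=\infty$. Set

$$
r^*=n^{-1/2}\vee\sup_{q\ge1}r_q .
$$

Both terms have the form of a regression rate at smoothness $s_q$. The *within-cluster* term $r_q^{\rm w}$ counts the roughly $nm^q$ tuples of $q+1$ units from a common cluster. These units share $X$ exactly, so the dimension is $d$. The *pooled* term $r_q^{\rm p}$ counts all $n^{q+1}$ tuples, at the price of dimension $d+D$.

### 3.1 Multiscale Estimation

Identify a function $F(x,w)$ with the function $(g,w)\mapsto F(X_g,w)$ on $\mathcal Z=[G]\times[0,1]^d$. Write $\langle F\rangle=G^{-1}\sum_g\int F(g,w)\,dw$, so that $\bar\theta=\langle f\mu\rangle$. Supremum norms are taken over $\mathcal Z$.

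**Step 1: expand the target.** Let $\tilde p$ satisfy the constraints that Assumption 2 places on $p$. It may depend on the observed $X_g$'s and on the first $\lfloor m/2\rfloor$ units of each cluster. Put

$$
e=1-p/\tilde p,\qquad F_1=f/\tilde p,\qquad F_2=p\mu,\qquad F_3=F_4=\dots=e .
$$

Since $f\mu=F_1F_2/(1-e)$, for every $J\ge2$,

$$
\bar\theta=\sum_{j=2}^J\langle F_1\cdots F_j\rangle+\langle f\mu\,e^{J-1}\rangle.\tag{2}
$$

**Step 2: split each factor by scale.** Let $P_l$ be the orthogonal projection in $L_2[0,1]^d$ onto piecewise polynomials of degree at most $\lceil\gamma\rceil$ on dyadic cubes of side $2^{-l}$.

We also use an orthogonal projection $Q_l$ on $\mathbb R^G$. If $D=\infty$ or $M:=G2^{-lD}<1$, let $Q_l=I$. Otherwise, partition $[0,1]^D$ into dyadic cubes $B$ of side $2^{-l}$. Let $z_B(x)$ list the monomials of degree at most $\lceil\gamma\rceil$ after $B$ is rescaled to the unit cube. For constants $c_1,C_1$ fixed in Lemma 1, call $B$ *good* if

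$$
\#\{g:X_g\in B\}\le C_1M,\qquad \sum_{g:X_g\in B}z_B(X_g)z_B(X_g)^\top\succeq c_1MI .
$$

On the clusters in a good cube, $Q_l$ is the least squares fit on $z_B$. On all other clusters it is the identity. The projection $\Pi_l=Q_l\otimes P_l$ therefore pools similar clusters at coarse scales and stays within a cluster at fine scales.

For a fixed integer $l_0\ge1$, set $A_{-1}=0$ and, for $l\ge0$,

$$
A_l=\Pi_{l_0+l},\qquad \Delta_l=A_l-A_{l-1},\qquad T_l=I-A_{l-1}.
$$

Expand each factor in (2) as $F_k=\sum_{l_k\ge0}\Delta_{l_k}F_k$. Let $t$ be the last position at which the level is maximal, and sum over $l_t$. This gives

$$
\langle F_1\cdots F_j\rangle=\sum_\iota\Theta_\iota,\qquad 
\Theta_\iota=\Big\langle T_{l^\star}F_t\prod_{k\ne t}\Delta_{l_k}F_k\Big\rangle,\tag{3}
$$

where $\iota=(j,t,(l_k)_{k\ne t})$ and $l^\star=\max_{k\ne t}\{l_k+\mathbf 1(k>t)\}$.

**Step 3: estimate or drop each term.** For order $j\le m/2$, split the unused unit indices into folds $I_1,\dots,I_j$, each of size at least $m/(4j)$. Estimate $F_k$ by the signed measure $\hat F_k$ defined by

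$$
\langle H\hat F_k\rangle=\mathbf 1(k\ge3)\langle H\rangle+\frac1{G|I_k|}\sum_{g=1}^G\sum_{i\in I_k}Z^{(k)}_{gi}H(g,W_{gi}),
$$

where $Z^{(1)}=1/\tilde p$, $Z^{(2)}=RY$, and $Z^{(k)}=-R/\tilde p$ for $k\ge3$. The operators $\Delta_l$ act on such measures through their kernels. A conditionally unbiased estimator of $\Theta_\iota$ is

$$
\hat\Theta_\iota=\Big\langle\Big\{T_{l^\star}\prod_{k\ne t}\Delta_{l_k}\hat F_k\Big\}\hat F_t\Big\rangle .
$$

Lemma 3 gives deterministic bounds $B_\iota\ge|\Theta_\iota|$ and $V_\iota\ge\|\hat\Theta_\iota-\Theta_\iota\|_2$. We keep a term when the bound for estimating it is at most the bound for dropping it:

$$
\hat\theta=\sum_{\iota:\ 2\le j\le J,\ V_\iota\le B_\iota}\hat\Theta_\iota .\tag{4}
$$

This sum is finite. When $D=\infty$ it does not use $X_g$.

**Theorem 1.** *Under Assumptions 1–2, suppose that*

1. *$\gamma\ge\max(\alpha,\beta)$ and $\gamma\ne\alpha+\beta$;*
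2. *either $D<\infty$ and $m\ge m_0$, for a constant $m_0=m_0(\gamma,d,D)$, or $D=\infty$ and $G\le m^\nu$, for an arbitrary fixed $\nu>0$.*

*Then*

$$
\mathfrak R(\bar\theta)\asymp r^*,\qquad \mathfrak R(\theta)\asymp G^{-1/2}+r^*,
$$

*with constants depending only on $\alpha,\beta,\gamma,d,D,L,\nu$. For large $n$, both rates are attained by (4) with a fixed order $J$ and the pilot $\tilde p$ of Lemma 2.*

Condition 1 includes the case in which $f$, $\pi$ and $\mu$ have a common smoothness. At the excluded value $\gamma=\alpha+\beta$, the same proof gives the rate up to a power of $\log n$. No smoothness is required of the density of $X$.

For $G=1$ and $D=\infty$, the supremum in $r^*$ is attained at $q=1$, and we recover the rate for independent data. It is also attained at $q=1$ whenever $\gamma>\alpha+\beta$. When $\gamma<\alpha+\beta$, however, $s_q$ decreases with $q$, while the number of within-cluster tuples grows only by a factor $m$. Larger tuples can then dominate. Example 1 shows that every $q$ does so in some regime.

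**Corollary 1.** *Under the conditions of Theorem 1, let $G\to\infty$ and set*

$$
d_*=\min\{d,\ (d+D-2\alpha-2\beta)_+\},\qquad m_*=G^{d_*/\{4(\alpha+\beta)\}} .
$$

1. *$\mathfrak R(\theta)=O(G^{-1/2})$ if and only if $m\gtrsim m_*$.*
2. *If $m/m_*\to\infty$ and $\operatorname{Var}\vartheta(X)$ is bounded away from zero, then*

$$
\sqrt G(\hat\theta-\theta)/\hat\sigma\xrightarrow{d}N(0,1).
$$

*Here $\hat\sigma^2$ is the sample variance of the $G$ estimates obtained by applying the $D=\infty$ estimator to each cluster alone and truncating to $[0,1]$.*

In part 2, the standard error is asymptotically equal to the quantity $\sqrt{\Omega_n/n}$ of Zeng et al. (2025), that of the doubly robust estimator with known nuisance functions. For comparison, take $D=\infty$ and fit both nuisance functions within clusters at their optimal $L_2$ rates. The product-rate condition for the doubly robust estimator then reads $G\ll m^{2\alpha/(2\alpha+d)+2\beta/(2\beta+d)}$, which never allows $G\ge m^2$. Corollary 1 requires only $G\ll m^{4(\alpha+\beta)/d}$, and this exponent cannot be improved.

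## 4 Short Clusters with Unmeasured Cluster-Level Variables

Language model logs often contain very many users with few interactions each. We now take $D=\infty$ and drop both conditions of Theorem 1. A pilot estimate is then of little use, so we apply (4) with $\tilde p\equiv L$ and an order $J$ proportional to $m$.

**Theorem 2.** *Under Assumptions 1–2 with $D=\infty$, let $\alpha,\beta,\gamma>0$ be arbitrary and put $s=\min(\gamma,\alpha+\beta)$. For every $\varepsilon>0$ there are $c,C>0$ such that, for all $G$ and $m$,*

$$
\tfrac14\exp\{-(1+\log4)m\}\ \le\ \mathfrak R(\bar\theta)\ \le\ C\big\{n^{-s/(2s+d)+\varepsilon}+\exp(-cm)\big\}.
$$

*If $G\to\infty$, $m/\log G\to\infty$ and $m=G^{o(1)}$, then both $\mathfrak R(\bar\theta)$ and $\mathfrak R(\theta)$ equal $G^{-s/(2s+d)+o(1)}$.*

In particular, the risk is bounded by a negative power of $G$ if and only if $m\gtrsim\log G$. At that size, the nuisance functions of a given cluster can be learned only at logarithmic rates in $G$.

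The exponent also shows a limit of double robustness. If $\gamma=\alpha$, as when $f$ is as smooth as $\pi$, the exponent is $\alpha/(2\alpha+d)$ for every $\beta>0$. In short clusters, extra smoothness of the outcome regression does not improve it.

Zeng et al. (2025) allow arbitrary dependence among the covariates within a cluster. The next result shows that our upper bounds cannot hold in that generality.

**Proposition 1.** *Let $D=\infty$. Weaken Assumption 1 by allowing $W_{g1},\dots,W_{gm}$ to be dependent given $X_g$, each with conditional density $f(X_g,\cdot)$. Then $\mathfrak R(\theta)\gtrsim m^{-(\alpha+\beta)/d}$ for every $G$.*

## 5 Discussion

Clustering has two opposing effects. It adds the between-cluster error $G^{-1/2}$, but it also supplies exact matches on all cluster-level variables. Theorem 1 quantifies both, and its estimator chooses between pooled and within-cluster comparisons separately at each scale.

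Several questions remain. The estimator uses the smoothness exponents and $L$, and we have not studied adaptation or finite-sample performance. Outside the regime of Theorem 2, we do not determine the rate when $\gamma<\max(\alpha,\beta)$. We also do not determine it when $D<\infty$ and $m<m_0$, although the lower bound of Lemma 5 holds in both cases. Unequal cluster sizes and sequential dependence within clusters are outside our model.

## Appendix A: Related Work

Our estimator builds on work for independent data. Truncating products of basis coefficients according to their resolution levels appears in Kerkyacharian and Picard (1996), Tchetgen et al. (2008) and Robins et al. (2017). In those results, the terms of order three and higher are kept below the second-order error. Here they can be the leading terms, so each must be estimated at its own optimal rate. The use of separate folds for separate factors follows Newey and Robins (2018).

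Our lower bound combines mixtures over small cells (Birgé and Massart, 1995; Robins et al., 2009) with moment matching (Lepski et al., 1999). Aronow and Lopatto (2026) use higher-order moment matching for variance estimation from independent data with a rough design density. In Theorem 1 the respondents' density is at least as smooth as both nuisance functions, and the higher orders are caused by two-level sampling.

The case $D=\infty$ is an incidental parameter problem (Neyman and Scott, 1948) in which the incidental parameters are functions. Bias corrections for finite-dimensional effects are developed by Hahn and Newey (2004) and, to higher order, by Bonhomme et al. (2024). Identification bounds that shrink exponentially with panel length appear in Chernozhukov et al. (2013). Yang (2018), Suk and Kang (2022), and Arkhangelsky and Imbens (2024) handle unmeasured cluster-level confounding by restricting how it enters the model.

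Minimax theory under two-level sampling is available for other targets, including functions (Cai and Yuan, 2011; Horiguchi et al., 2023) and binomial mixing distributions (Tian et al., 2017; Lee and Kennedy, 2026).

## Appendix B: Illustrative Examples of Convergence Rates

**Example 1 (Every tuple size occurs).** Let $D=\infty$, $\alpha=\beta=\gamma=s$ and $G=m^\nu$. Put $j=q+1$ and write $r_q=m^{-xs/d}$. The definition of $r_q$ becomes

$$
\nu=x(1+2s/d)-x/j-j,
$$

and $j=1$ gives $n^{-1/2}$. The largest term has the smallest $x$, so its index minimizes $x/j+j$. Indices $j$ and $j+1$ tie at $x=j(j+1)$. Define

$$
\nu_q=q^2-q-1+2q(q+1)s/d .
$$

Then $r^*=n^{-1/2}$ for $\nu\le\nu_1$, and

$$
r^*=(Gm^{q+1})^{-\frac{(q+1)s}{2(q+1)s+qd}}\qquad\text{for }\nu_q\le\nu\le\nu_{q+1}.
$$

The exponent thus has infinitely many elbows. Pairs stop determining it once $G>m^{1+12s/d}$.

**Example 2 (Clustering can help).** Let $\alpha=\beta=\gamma=1$, $d=2$ and $D=12$, and fix $m\ge m_0$. The exponents of $1/n$ are:

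| $q$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $r_q^{\rm w}$ | 1/3 | 3/10 | 2/7 | 5/18 |
| $r_q^{\rm p}$ | 2/9 | 9/34 | 8/25 | 25/66 |

The pooled exponents keep increasing with $q$. The minimax rate for $\theta$ is therefore $n^{-3/10}$, and it is determined by within-cluster triples. With $n$ independent observations in the same 14 dimensions, no estimator improves on $n^{-2/9}$ (Robins et al., 2009).

**Example 3 (Cluster size for inference).** Let $\alpha=\beta=\gamma=2$ and $d=4$. Then $m_*=1$ for $D\le4$, $m_*=G^{1/8}$ for $D=6$, and $m_*=G^{1/4}$ for all $8\le D\le\infty$. For $D=\infty$, the product-rate condition would instead require $m\gg G$.

## Appendix C: Proof of Theorem 1

### C.1 Projections

**Lemma 1.** *For suitable $c_1,C_1$, the following hold.*

1. *If $F\in H^a(L')$ with $0<a\le\gamma$, in the sense of Assumption 2, then $\|F-\Pi_lF\|_\infty\le CL'2^{-la}$.*
2. *The kernel of $\Pi_l$ with respect to $\langle\cdot\rangle$ satisfies $\langle\Pi_l(z,\cdot)^2\rangle\le CG2^{ld}(Q_l)_{gg}$ at $z=(g,w)$.*
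3. *If $D<\infty$, then $\{\mathbb E(Q_l)_{gg}^k\}^{1/k}\le C_k\min(1,2^{lD}/G)$ for each $k\ge1$.*

*Proof.* By rescaling, $P_l(w,w)\le C2^{ld}$ and $P_l$ is uniformly bounded in supremum norm. On a good cube, the entries of $Q_l$ are $O(1/M)$ and each row has $O(M)$ nonzero entries. Hence $Q_l$ is also uniformly bounded in supremum norm.

Both operators reproduce polynomials locally. Taylor's theorem, applied to the two terms of

$$
F-\Pi_lF=(I-P_l)F+P_l(I-Q_l)F,
$$

gives part 1. Part 2 holds because $\Pi_l$ is an orthogonal projection with diagonal $\Pi_l(z,z)=G(Q_l)_{gg}P_l(w,w)$.

For part 3, note that $(Q_l)_{gg}\le1$, so we may assume $M\ge2$. We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). For a sum of independent positive semidefinite $k_0\times k_0$ matrices of norm at most $A$, whose expectation has least eigenvalue $u$, the least eigenvalue of the sum is below $u/2$ with probability at most $k_0\exp\{-u/(8A)\}$.

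Condition on $X_g$, and apply this bound to the other clusters in its cube. The density of $X$ is at least $1/L$, so $u\ge cM$. The scalar Chernoff bound controls the number of clusters in the cube. For small $c_1$ and large $C_1$, the cube therefore fails to be good with probability at most $C\exp(-cM)$. It follows that

$$
\mathbb E(Q_l)_{gg}^k\le(C/M)^k+C\exp(-cM)\le (C_k/M)^k.\qquad\square
$$

### C.2 The Pilot

**Lemma 2.** *Let $m\ge2$, and suppose $D<\infty$ or $G\le m^\nu$. There is a pilot $\tilde p$ as in Step 1 with*

$$
\mathbb P(\|\tilde p-p\|_\infty>Cn^{-c_2})\le C/n .
$$

*The constant $c_2>0$ depends only on $(\gamma,d,D)$ when $D<\infty$, and on $(\gamma,d,\nu)$ otherwise.*

*Proof.* Put $u=1/2$ if $D<\infty$ and $u=1/(1+\nu)$ otherwise. We use histograms with bins of side $a\asymp n^{-c}$.

If $m\ge n^u$, estimate $p(X_g,\cdot)$ by the histogram of respondents among the first $\lfloor m/2\rfloor$ units of cluster $g$.

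Otherwise $D<\infty$ and $G\ge n^u$. On a bin $B\times B'$, use

$$
\frac{\#\{g:X_g\in B,\ W_{g1}\in B',\ R_{g1}=1\}}{|B'|\,\#\{g:X_g\in B\}},
$$

with $0/0=0$. The population version of this ratio is a weighted average of $p$ over the bin.

In both cases, Hoeffding's inequality and a union bound put all the relative frequencies within $n^{-u/3}$ of their means, except with probability $C/n$. The approximation error is $O(a^{\gamma\wedge1})$. For small $c$, the histogram is therefore within $Cn^{-c_2}$ of $p$.

Finally, take a finite $1/n$-net, in supremum norm, of the class allowed for $p$. Let $\tilde p$ be the element closest to the histogram on $\mathcal Z$. When $D=\infty$, do this separately in each cluster. This at most doubles the error and adds $1/n$. $\square$

### C.3 A General Risk Bound

In this subsection we assume only that $\gamma\ge\max(\alpha,\beta)$ and $2\le J\le m/2$. The constants do not depend on $J$ when $D=\infty$. They may do so when $D<\infty$, where $J$ will be fixed.

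Put $\alpha_1=\alpha$, $\alpha_2=\beta$ and $\alpha_k=\gamma$ for $k\ge3$, and let $\underline\alpha=\min(\alpha,\beta)$. Since $f=p\cdot(1/\pi)$, each $F_k$ lies in a fixed ball of $H^{\alpha_k}$, whatever the value of $\tilde p$. Let $\bar e>0$ be a constant bound on $\|e\|_\infty$; one can always take $\bar e=L^2$.

By Lemma 1, $\|\Delta_le\|_\infty\le b(l)$, where

$$
b(l)=\bar e\,\mathbf 1(l=0)+C2^{-(l_0+l)\underline\alpha},\qquad \rho:=\sum_{l\ge0}b(l),\tag{5}
$$

and this $C$ does not depend on $l_0$. From now on $l_0$ is fixed and constants may depend on it. For all $k$ and $l$,

$$
\|\Delta_lF_k\|_\infty+\|T_lF_k\|_\infty\le C2^{-l\alpha_k}\le Cb(l).\tag{6}
$$

In particular, the expansion (3) converges absolutely.

Put $\kappa=\alpha+\beta-\gamma$. For a finite tuple of levels $\mathbf l$, define

$$
\omega(\mathbf l)=\gamma\sum_kl_k+\kappa\max_kl_k,\qquad\omega(\emptyset)=0 .
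$$

Also define

$$
\lambda(l)=\min\{2^{ld}/m,\ 2^{l(d+D)}/n\},
$$

omitting the second entry when $D=\infty$.

**Lemma 3.** *For a sufficiently large $C$, we have $|\Theta_\iota|\le B_\iota$ and $\|\hat\Theta_\iota-\Theta_\iota\|_2\le V_\iota$, where*

$$
B_\iota=\min_{S\subseteq[j]\setminus\{t\}}C^{|S|+1}\,2^{-\omega((l_k)_{k\in S})}\prod_{k\notin S\cup\{t\}}b(l_k),
$$

$$
V_\iota=\frac{Cj^{3/2}}{\sqrt n}\prod_{k\ne t}\Big\{b(l_k)+\sqrt{Cj\lambda(l_k)}\Big\}.
$$

*Proof.* **Size.** Fix $S$. Bound each factor outside $S\cup\{t\}$ by $b(l_k)$. This costs a constant only for $k=1,2$. For the remaining factors, use the first inequality of (6).

Let $x=\sum_{k\in S}l_k$ and $x^*=\max_{k\in S}l_k$, both zero when $S$ is empty. We have $l^\star\ge x^*$, and only positions 1 and 2 can have exponent below $\gamma$. Hence

$$
\alpha_tl^\star+\sum_{k\in S}\alpha_kl_k\ \ge\ \gamma(x+x^*)-(\gamma-\alpha)x^*-(\gamma-\beta)x^*=\gamma x+\kappa x^* .
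$$

This proves the first bound.

**Error.** Let $\mathcal G$ be generated by all the $X_g$ and the pilot observations. Given $\mathcal G$, the folds are independent, and the variables $Z^{(k)}$ and the density $f$ are bounded. For any fixed $H$,

$$
\mathbb E\{\langle H\hat F_k\rangle\mid\mathcal G\}=\langle HF_k\rangle,\qquad \operatorname{Var}\{\langle H\hat F_k\rangle\mid\mathcal G\}\le\frac{Cj}{n}\langle H^2\rangle .\tag{7}
$$

By (7) and part 2 of Lemma 1, $(\Delta_l\hat F_k)(g,w)$ has conditional mean $(\Delta_lF_k)(g,w)$ and conditional variance at most

$$
v_l(g)=\frac{Cj2^{ld}}m\big\{(Q_{l_0+l})_{gg}+(Q_{l_0+l-1})_{gg}\big\}.
$$

Now replace the estimated factors in $\hat\Theta_\iota$ by the true ones, one at a time, starting with position $t$. Since the operators are self-adjoint,

$$
\hat\Theta_\iota-\Theta_\iota=\big\langle(T_{l^\star}H_t)(\hat F_t-F_t)\big\rangle+\sum_{k\ne t}\big\langle(\Delta_{l_k}H_k)(\hat F_k-F_k)\big\rangle,
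$$

where

$$
H_t=\prod_{k\ne t}\Delta_{l_k}\hat F_k,\qquad 
H_k=T_{l^\star}F_t\prod_{k'<k,\,k'\ne t}\Delta_{l_{k'}}F_{k'}\prod_{k'>k,\,k'\ne t}\Delta_{l_{k'}}\hat F_{k'}\quad(k\ne t).
$$

Each $H_k$ is conditionally independent of fold $k$. The operators $T_l$ and $\Delta_l$ have $L_2$ norm at most 2. By (7), the term with index $k$ therefore has second moment at most $(Cj/n)\,\mathbb E\langle H_k^2\rangle$.

For $k\ne t$, (6) and $l^\star\ge l_k$ give $\|T_{l^\star}F_t\|_\infty\le Cb(l_k)$. This factor can thus take the place of the factor $k$ that is absent from $H_k$. Independence of the folds then gives, for every $k\in[j]$,

$$
\mathbb E\{H_k(g,w)^2\mid\mathcal G\}\le C\prod_{k'\ne t}\{b(l_{k'})^2+v_{l_{k'}}(g)\}.
$$

If $D=\infty$, then $v_l(g)\le Cj\lambda(l)$ deterministically. If $D<\infty$, apply Hölder's inequality and part 3 of Lemma 1. In both cases,

$$
\mathbb E\langle H_k^2\rangle\le C\prod_{k'\ne t}\{b(l_{k'})^2+Cj\lambda(l_{k'})\}.
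$$

Summing the $j$ terms by Minkowski's inequality proves the second bound. $\square$

For fixed $j$, $B_\iota\to0$ as $\max_kl_k\to\infty$, while $V_\iota$ stays bounded away from zero. The sum (4) is therefore finite.

By (2), (3) and Minkowski's inequality, the error of (4) is at most the remainder in (2) plus $\sum_\iota\min(B_\iota,V_\iota)$. Expand the product in $V_\iota$ as a sum over the sets $S$ of positions that contribute the square-root term. Use $\min(B,\sum_SV_S)\le\sum_S\min(B,V_S)$, and bound $B_\iota$ using the same $S$. The factors $b(l_k)$ outside $S$ are then common to both arguments of the minimum, and each sums to $\rho$.

Counting the $j$ choices of $t$, we obtain

$$
\|\hat\theta-\bar\theta\|_2\le\big(\mathbb E\|e\|_\infty^{2J-2}\big)^{1/2}+C\sum_{j=2}^Jj^{5/2}\sum_{q=0}^{j-1}\binom{j-1}q\rho^{\,j-1-q}\,C^q\,\Sigma_{q,j},\tag{8}
$$

where $\Sigma_{0,j}=n^{-1/2}$ and

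$$
\Sigma_{q,j}=\sum_{\mathbf l\in\mathbb N_0^q}\min\Big\{2^{-\omega(\mathbf l)},\ n^{-1/2}\prod_{k=1}^q\sqrt{j\lambda(l_k)}\Big\}.
$$

### C.4 The Upper Bound

**Lemma 4.** *For fixed $j$ and $q\ge1$, we have $\Sigma_{q,j}\lesssim r_q$ if $\kappa>0$, and $\Sigma_{q,j}\lesssim r_1$ if $\kappa<0$.*

*Proof.* Let $(\delta,N)$ be $(d,m)$ or, when $D<\infty$, $(d+D,n)$. In either case $\lambda(l)\le2^{l\delta}/N$. For $a,A,B>0$, summing two geometric series gives

$$
\sum_{x\in\mathbb Z}\min\{A2^{-ax},\,B2^{\delta x/2}\}\le C_{a,\delta}\,A^{\delta/(2a+\delta)}B^{2a/(2a+\delta)}.\tag{9}
$$

Write $x=\sum_kl_k$ and $x^*=\max_kl_k$.

Suppose $\kappa>0$, and put $y=qx^*-x=\sum_k(x^*-l_k)$. Then $\omega(\mathbf l)=s_qx+\kappa y/q$. At most $(y+1)^q$ tuples share a given pair $(x,y)$. Apply (9) with $a=s_q$, $A=2^{-\kappa y/q}$ and $B=j^{q/2}(nN^q)^{-1/2}$ to obtain

$$
\Sigma_{q,j}\lesssim(nN^q)^{-s_q/(2s_q+\delta)}\sum_{y\ge0}(y+1)^q2^{-cy}\lesssim(nN^q)^{-s_q/(2s_q+\delta)} .
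$$

The two choices of $(\delta,N)$ give $r_q^{\rm w}$ and $r_q^{\rm p}$.

Suppose $\kappa<0$, and put $y=x-x^*$. Then $\omega(\mathbf l)=s_1x+|\kappa|y$, and at most $q(y+1)^{q-1}$ tuples share a pair $(x,y)$. The same argument with $a=s_1$, together with $N^q\ge N$, gives $r_1^{\rm w}$ and $r_1^{\rm p}$. $\square$

If $\kappa=0$, at most $(x+1)^{q-1}$ tuples have sum $x$, and the same calculation loses only a power of $\log n$.

To finish, take $l_0=1$ and the pilot of Lemma 2. Fix $J$ with $c_2(J-1)\ge1/2$, and let $m_0=2J$. Since $\|e\|_\infty\le L^2$ always, the first term of (8) is $O(n^{-1/2})$. By Lemma 4, the second is $O(r^*)$. If $D=\infty$ and $m<2J$, then $n$ is bounded and the claim is trivial. Thus $\mathfrak R(\bar\theta)\lesssim r^*$.

### C.5 The Lower Bound

All constructions use binary responses. We start with two-point arguments, both with $f\equiv1$ and $\pi\equiv1/2$.

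First take $\mu\equiv1/2\pm cn^{-1/2}$. The Kullback–Leibler divergence between the two data laws is $O(c^2)$, so $\mathfrak R(\bar\theta)\gtrsim n^{-1/2}$.

Next take $\mu=1/4+x_1/2$ and give $X$ the densities $1\pm cG^{-1/2}(x_1-1/2)$, on $[0,1]$ when $D=\infty$. The divergence is again $O(c^2)$, and the values of $\theta$ differ by $cG^{-1/2}/12$. Hence $\mathfrak R(\theta)\gtrsim G^{-1/2}$. Since $\|\bar\theta-\theta\|_2\le G^{-1/2}$, the two risks differ by at most $G^{-1/2}$. This proves (1).

The main construction uses two finite-difference identities. If $K\sim\operatorname{Binomial}(k,1/2)$ and the denominators are positive, then

$$
\mathbb E(-1)^KK^a=0\quad(a=0,\dots,k-1),\qquad 
\mathbb E\frac{(-1)^K}{u+Kv}=\frac{2^{-k}\,k!\,v^k}{\prod_{i=0}^k(u+iv)} .\tag{10}
$$

**Lemma 5.** *For any $\alpha,\beta,\gamma>0$, $D\le\infty$ and $q\ge1$, there is $c_q>0$ such that $\mathfrak R(\bar\theta)\ge c_qr_q$ for all $G$ and $m$.*

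*Proof.* Since $\mathfrak R(\bar\theta)\gtrsim n^{-1/2}$ and $r_q\le1$, we may assume that $n$ is large and $r_q\ge n^{-1/2}$. Read $h^D$ as zero when $D=\infty$, and put

$$
\sigma=qs_q=\alpha+\beta+(q-1)\gamma,\qquad \Lambda(h)=\max(mh^d,\ nh^{d+D}).
$$

Let $h_*$ solve $nh_*^{2\sigma}\Lambda(h_*)^q=1$. Then $h_*^\sigma=r_q$, $\Lambda(h_*)\le1$, and $h_*\to0$ as $n\to\infty$. For a small constant $c_0$ chosen below, take $h\in[c_0h_*/2,\,c_0h_*]$ with $1/h$ an integer.

**The two priors.** Let $\psi$ be smooth and compactly supported in $(0,1)^d$, with $\int\psi=0$ and $\int\psi^{q+1}>0$. One choice is $\psi(w)=\psi_0(4w)-2^{-d}\psi_0(2w-\mathbf 1)$, where $\psi_0\ge0$ is a nonzero smooth bump in $(0,1)^d$.

If $D<\infty$, let $X$ be uniform, and call the cubes of side $h$ in $[0,1]^{D+d}$ *cells*. Take a smooth $\chi$, compactly supported in $(0,1)^D$, with $0\le\chi\le1$ and $\chi=1$ on a set of volume at least $0.99$. Let $\phi$ be $\chi(x)\psi(w)$ rescaled to each cell, and let $\chi_h(x)$ denote its first factor.

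If $D=\infty$, a cell is a cluster together with a cube of side $h$ in $[0,1]^d$, and $\chi_h\equiv1$.

Independently in each cell, draw a uniform sign $\xi$ and an independent $K\sim\operatorname{Binomial}(q-1,1/2)$. Under the prior labelled $\pm$, set $\zeta=\pm\xi(-1)^K$. When $D=\infty$, the variables in the cells of cluster $g$ constitute $X_g$. For a small constant $\eta>0$, define on each cell

$$
p=\tfrac12+\eta h^\gamma K\phi,\qquad f=2p+\eta h^\alpha\xi\phi,\qquad p\mu=\tfrac12p+\eta h^\beta\zeta\phi .\tag{11}
$$

Every $w$-cube has conditional probability exactly $h^d$, because $\int\psi=0$. Moreover,

$$
1/\pi=2+\eta h^\alpha\xi\phi/p,\qquad \mu=\tfrac12+\eta h^\beta\zeta\phi/p .
$$

In the rescaled coordinates of a cell, $\phi/p$ has compact support and uniformly bounded derivatives of each fixed order. Assumption 2 therefore holds for small $\eta$.

**Separation of the targets.** From (11),

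$$
\vartheta(x)=\tfrac12+\eta^2h^{\alpha+\beta}\int\xi\zeta\,\frac{\phi^2}p\,dw,\qquad \xi\zeta=\pm(-1)^K .
$$

By (10), its mean under the two priors is

$$
\tfrac12\pm2(q-1)!\,\eta^{q+1}h^\sigma\chi_h(x)^{q+1}\Big\{\int\psi^{q+1}+O(\eta)\Big\}.\tag{12}
$$

Take $\eta$ small enough that the expression in braces is bounded away from zero. By Markov's inequality, with probability at least $0.98$, half or more of the clusters have $\chi_h(X_g)=1$.

Given any observed $X_g$'s, the cells contribute independently to $\bar\theta$. A cell whose $x$-cube contains $G_B$ clusters contributes at most $Ch^{\alpha+\beta+d}G_B/G$ in absolute value, with $G_B=1$ when $D=\infty$. The expected conditional variance of $\bar\theta$ is therefore at most

$$
Ch^{2(\alpha+\beta)}h^d(G^{-1}+h^D)\le Ch^{2(\alpha+\beta)}\Lambda(h)/n=o(h^{2\sigma}),
$$

where we used $1/n\le h_*^{2\sigma}$. By Chebyshev's inequality, for large $n$,

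$$
\mathbb P_\pm\{\pm(\bar\theta-\tfrac12)\ge ch^\sigma\}\ge0.9 .\tag{13}
$$

**Closeness of the data laws.** Condition on the observed $X_g$'s, if any, and on the $w$-cube of every unit. These variables have the same law under both priors and are independent of all the $(\xi,K)$. After conditioning, the data in different cells are independent.

The outcomes $R=0$, $(R,Y)=(1,1)$ and $(R,Y)=(1,0)$ have densities $f-p$, $p\mu$ and $p-p\mu$. By (11), all three are affine in $(\xi,\zeta,K)$. For a cell with $N$ units, the mixture likelihood ratio against the model $\eta=0$ is thus

$$
L_\pm=\mathbb E_\pm\prod_{i=1}^N\big(1+h^\alpha\xi U_i+h^\beta\zeta U_i'+h^\gamma KU_i''\big).
$$

Here $U_i,U_i',U_i''$ are functions of the $i$th observation, bounded by $C\eta$, and the expectation is over $(\xi,K)$. For small $\eta$, each factor lies in $[1/2,3/2]$.

By (10), a monomial $\xi^a\zeta^{a'}K^{a''}$ has different means under the two priors only if $a$ and $a'$ are odd and $a''\ge q-1$. Such a monomial requires $N\ge q+1$, and its power of $h$ is at least $\sigma$. Hence

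$$
|L_+-L_-|\le h^\sigma C^N\mathbf 1(N>q).
$$

Since $L_\pm\ge2^{-N}$, the squared Hellinger distance for this cell is at most $h^{2\sigma}C_2^N\mathbf 1(N>q)$, for some $C_2\ge1$.

Squared Hellinger distance is subadditive over independent cells. Let $N'$ be the number of other units in the cell of a given unit. Bounding the sum over occupied cells by a sum over units, the squared Hellinger distance between the two data laws satisfies

$$
\mathcal H^2\le C_2\,nh^{2\sigma}\,\mathbb E\{C_2^{N'}\mathbf 1(N'\ge q)\}.
$$

Put $u=C_2/\Lambda(h)\ge C_2$. The last expectation is at most $\Lambda(h)^q\,\mathbb Eu^{N'}$. Separating the unit's own cluster from the others gives

$$
\mathbb Eu^{N'}\le(1+uh^d)^m\big[1+h^D\{(1+uh^d)^m-1\}\big]^G\le C,
$$

because $umh^d\le C_2$ and $unh^{d+D}\le C_2$. Therefore

$$
\mathcal H^2\le Cnh^{2\sigma}\Lambda(h)^q\le Cc_0^{2\sigma}.
$$

Choose $c_0$ so that the total variation distance is at most $1/2$. Under at least one of the priors, any estimator then falls on the wrong side of $1/2$ with probability at least $1/4$. By (13), its error is at least $ch^\sigma\asymp r_q$ with probability at least $0.15$. $\square$

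Under Condition 2 of Theorem 1, $r_q\le n^{-1/2}$ for all $q$ beyond a fixed constant. Indeed, $s_q\ge\min(\gamma,\alpha+\beta)$, and we may use $r_q^{\rm p}$ when $D<\infty$, or $m\ge n^{1/(1+\nu)}$ when $D=\infty$. Applying Lemma 5 to the finitely many remaining $q$ gives $\mathfrak R(\bar\theta)\gtrsim r^*$. Together with Section C.4 and (1), this proves Theorem 1. $\square$

## Appendix D: Proof of Corollary 1

Since $\kappa\le\gamma$,

$$
(q+1)s_q-2s_1=(q-1)(\gamma-\kappa/q)\ge0 .\tag{14}
$$

It follows that $r_q^{\rm p}\le r_1^{\rm p}$. When $\kappa>0$, this uses (14) and $s_q\le s_1$. When $\kappa<0$, it uses $s_q\ge s_1$.

Direct calculation gives

$$
\sqrt G\,r_q^{\rm w}=\Big(\frac{G^d}{m^{2(q+1)s_q}}\Big)^{\frac1{4s_q+2d}},\qquad 
\sqrt G\,r_1^{\rm p}=\Big(\frac{G^{d+D-2s_1}}{m^{4s_1}}\Big)^{\frac1{4s_1+2d+2D}}\quad(D<\infty).
$$

Thus $r_1=O(G^{-1/2})$ requires $m\gtrsim m_*$. Conversely, suppose $m\gtrsim m_*$. If $d_*=d$, then (14) shows that all the $r_q^{\rm w}$ are $O(G^{-1/2})$. If $d_*<d$, all the $r_q^{\rm p}$ are $O(G^{-1/2})$. Theorem 1 now gives part 1.

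If $m/m_*\to\infty$, the same formulas and $m\to\infty$ give $r^*=o(G^{-1/2})$. Hence

$$
\sqrt G(\hat\theta-\theta)=G^{-1/2}\sum_{g=1}^G\{\vartheta(X_g)-\theta\}+o_{\mathbb P}(1).
$$

The summands are i.i.d. and bounded, so Lindeberg's theorem applies.

By Theorem 1 with $G=1$ and $D=\infty$, each single-cluster estimate has mean squared error $o(1)$ for $\vartheta(X_g)$. These estimates are bounded, so $\hat\sigma^2-\operatorname{Var}\vartheta(X)\to0$ in probability. Slutsky's theorem gives part 2.

Finally, the doubly robust score $\varphi=R(Y-\mu)/\pi+\mu$ is bounded and has $\mathbb E(\varphi\mid X)=\vartheta(X)$. Therefore $\Omega_n=m^{-1}\operatorname{Var}(\sum_i\varphi_{gi})=m\operatorname{Var}\vartheta(X)+O(1)$, which justifies the comparison made after the corollary. $\square$

## Appendix E: Proof of Theorem 2

**Upper bound.** Replace $\alpha$ and $\beta$ by $\min(\alpha,\gamma)$ and $\min(\beta,\gamma)$, enlarging $L$ if necessary. This enlarges the model and leaves $s$ unchanged, so (8) is available.

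Take $\tilde p\equiv L$. Then $0\le e\le\bar e:=1-L^{-2}$. By (5), we can fix $l_0$ so that $\rho<1$.

For either sign of $\kappa$, and for $\kappa=0$, we have $\omega(\mathbf l)\ge s\sum_kl_k$. Fix $0<\tau<2s/(2s+d)$. The inequality $\min(A,B)\le A^{1-\tau}B^\tau$ gives

$$
\Sigma_{q,j}\le n^{-\tau/2}\Big\{(j/m)^{\tau/2}\sum_{l\ge0}2^{-l\{(1-\tau)s-\tau d/2\}}\Big\}^q
= n^{-\tau/2}\{C_\tau(j/m)^{\tau/2}\}^q .
$$

By the binomial theorem, (8) becomes

$$
\|\hat\theta-\bar\theta\|_2\le\bar e^{\,J-1}+Cn^{-\tau/2}\sum_{j=2}^Jj^{5/2}\big\{\rho+CC_\tau(J/m)^{\tau/2}\big\}^{j-1}.
$$

Take $J=\lfloor c_3m\rfloor$, where $c_3\le1/2$ is small enough that the expression in braces is at most $(1+\rho)/2$. The series is then bounded, and the first term is at most $C\exp(-cm)$. If $J<2$, then $m$ is bounded and the claim is trivial. Choosing $\tau$ close to $2s/(2s+d)$ proves the upper bound.

**Exponential lower bound.** Let $X_g=K\sim\operatorname{Binomial}(m,1/2)$ and $\zeta=\pm(-1)^K$. Take

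$$
f\equiv1,\qquad\pi\equiv\frac12+\frac K{2m},\qquad\mu\equiv\frac12+\frac{\zeta}{4\pi}.
$$

The probability of any observed cluster is a polynomial of degree at most $m$ in $(K,\zeta)$. Its terms that are odd in $\zeta$ have degree at most $m-1$ in $K$, so they have mean zero by (10). The two laws of the observed data therefore coincide.

On the other hand, (10) and $\log m!\ge m\log m-m$ give

$$
\mathbb E_+\bar\theta-\mathbb E_-\bar\theta=\frac12\,\mathbb E\frac{(-1)^K}\pi\ge\frac{m!}{2(4m)^m}\ge\frac12\exp\{-(1+\log4)m\}.
$$

Under one of the two laws, any estimator has bias at least half this difference.

**The exponent.** If $m=G^{o(1)}$, Lemma 5 gives $\mathfrak R(\bar\theta)\ge G^{-s_q/(2s_q+d)-o(1)}$ for each fixed $q$, and $\inf_qs_q=s$. If also $m/\log G\to\infty$, the term $\exp(-cm)$ in the upper bound is negligible for each fixed $\varepsilon$. This proves the claim for $\bar\theta$. The claim for $\theta$ follows from (1), since $s/(2s+d)<1/2$. $\square$

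## Appendix F: Proof of Proposition 1

Use the two laws (11) with $D=\infty$, $q=1$ and $1/h=\lceil m^{1/d}\rceil$. In each cluster, draw $m$ of the $w$-cubes uniformly without replacement. Then draw one covariate from $f(X_g,\cdot)$ conditioned on each selected cube. Every cube has probability $h^d$ under $f$, so each $W_{gi}$ has conditional density $f(X_g,\cdot)$.

No cell now contains more than one unit. The likelihood calculation in Lemma 5 therefore shows that the two laws of the observed data coincide, for every $G$. By (12), their values of $\theta$ differ by at least $ch^{\alpha+\beta}\asymp m^{-(\alpha+\beta)/d}$. $\square$
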